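\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\bw}{\bar w}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{Sharp Sample Complexity Bounds for Actor-Critic\\ in Terms of the Critic's Approximation Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard guarantees for actor-critic (AC) with a linear critic stop at an error floor set by the critic's approximation error. Their sample complexity also grows with the horizon or the mixing time. This paper removes both limitations and determines the cost of doing so. Suppose that bounded, well-conditioned features approximate the value functions with uniform squared error $\zeta$. For every $\epsilon>0$, a trust-region AC algorithm on one sample path attains $\E\|\nabla J\|^2\le\epsilon$, with leading sample complexity
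\[
\tO\big(d_1\,\epsilon^{-3/2}(1+\zeta/\epsilon)^{3/2}\big),
\]
where $d_1$ is the number of policy parameters. The bound involves neither the discount factor nor a mixing time. We prove a lower bound for all algorithms that matches the joint dependence on $\epsilon$ and $\zeta$ up to a factor $\epsilon^{o(1)}$. Hence the optimal rate moves from $\epsilon^{-3}$ for an uninformative critic to $\epsilon^{-3/2}$ for an accurate one. The trust-region step is computationally expensive, so we also analyze a gradient step. It needs $\tO(\epsilon^{-2}(1+\zeta/\epsilon))$ samples to leading order, in any dimension, again with no floor and no horizon or mixing factor.
\end{abstract}

\section{Introduction}

Policy gradient (PG) methods \citep{sutton2000} improve a parameterized policy by following an estimate of the gradient of its return $J$. Actor-critic (AC) methods \citep{konda2000} build this estimate from a learned value function instead of a long rollout. The critic is meant to save samples, and the price is a bias whenever it cannot represent the true value function.

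\citet{xu2020} quantified both effects for mini-batch AC with a linear critic and Markovian samples. Under uniform ergodicity, their Theorem~2 gives
\[
\E\norm{\nabla J(\hat w)}^2\le\epsilon+\cO(\zeta^{\rm critic}_{\rm approx})
\quad\text{after}\quad
\cO\big((1-\gamma)^{-2}\epsilon^{-2}\log(1/\epsilon)\big)\ \text{samples}.
\]
Here $\gamma$ is the discount factor and $\zeta^{\rm critic}_{\rm approx}$ is a mean-square approximation error. The hidden constant depends on the mixing time, the size of the critic's weights and the conditioning of its features. Variance-reduced PG reaches the better rate $\epsilon^{-3/2}$ with no floor, but it pays a polynomial in $(1-\gamma)^{-1}$.

These results do not say how much a critic of a given quality is worth. In particular, they leave open whether it can remove the horizon and the mixing time altogether, and what it costs to go below its floor. We answer both questions when the squared approximation error $\zeta$ is measured uniformly over states.

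\begin{itemize}
\item We give AC algorithms that reach \emph{any} accuracy $\epsilon$, including $\epsilon\ll\zeta$, with no dependence on $\gamma$ and no ergodicity assumption. A gradient actor needs $\tO(\epsilon^{-2}(1+\zeta/\epsilon))$ samples. A trust-region actor needs $\tO(d_1\epsilon^{-3/2}(1+\zeta/\epsilon)^{3/2})$.
\item We show that no algorithm improves the second bound by a power of $\epsilon$, for any $\zeta\in[0,1]$. Up to dimension and subpolynomial factors, the best squared gradient norm attainable from $N_{\rm tot}$ samples is therefore
\[
N_{\rm tot}^{-2/3}+\sqrt\zeta\,N_{\rm tot}^{-1/3}.
\]
The bound of \citet{xu2020} has the form $(1-\gamma)^{-1}N_{\rm tot}^{-1/2}+\zeta^{\rm critic}_{\rm approx}$.
\end{itemize}

Table~\ref{tab} summarizes the comparison. A uniform error bound is stronger than a mean-square one. Section~\ref{sec:ass} shows that a mean-square bound cannot give a horizon-free guarantee.

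\begin{table}[t]
\centering\small
\caption{Samples needed for $\E\|\nabla J\|^2\le\epsilon+\text{floor}$. Bounds on the critic's weights and conditioning are treated as constants. The floors in the first two rows are mean-square errors, whereas $\zeta$ is a uniform error.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Floor & Horizon or mixing factor & Complexity\\ \hline\hline
Mini-batch AC \citep{xu2020} & yes & yes & $\tO(\epsilon^{-2})$\\ \hline
Single-timescale AC \citep{chenzhao} & yes & yes & $\tO(\epsilon^{-2})$\\ \hline
Variance-reduced PG \citep{paczolay} & no & yes & $\cO(\epsilon^{-3/2})$\\ \hline\hline
Gradient AC (Theorem~\ref{thm:grad}) & no & no & $\tO(\epsilon^{-2}(1+\zeta/\epsilon))$\\ \hline
Trust-region AC (Theorem~\ref{thm:tr}) & no & no & $\tO(d_1\epsilon^{-3/2}(1+\zeta/\epsilon)^{3/2})$\\ \hline
Lower bound (Theorem~\ref{thm:low}) & -- & -- & $\epsilon^{-3/2+o(1)}(1+\zeta/\epsilon)^{3/2}$\\ \hline
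\end{tabular}
\end{table}

The analysis rests on three observations. First, bounded value functions force $J$ to be smooth up to logarithms, however slowly the chain mixes. Second, suppose the critic is fitted to a \emph{candidate} policy using data from the current one. Then the difference of their returns can be estimated with an error proportional to their distance, and the state distribution needs no correction. Third, accuracy of this kind does not control gradients, but it still suffices to find a stationary point: a slowly increasing distance penalty makes successive steps shrink geometrically. For the lower bound, we hide a sequential search problem in rewards whose total delayed effect is at most $\sqrt\zeta$.

\subsection{Related Work}

\textbf{AC.} The rate $\epsilon^{-2}$ with an approximation floor was extended to single-timescale updates by \citet{chen2021}, \citet{olshevsky} and \citet{chenzhao}. \citet{suttle} made the dependence on the mixing time explicit, and \citet{ganesh} treated unichain MDPs. For finite MDPs, \citet{kumar} and \citet{hamza} obtain global optimality at rate $\epsilon^{-2}$, with polynomial dependence on the horizon and the number of states. We know of no earlier matching bounds in terms of $\epsilon$ and the critic's error.

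\textbf{Policy gradient.} The rate $\epsilon^{-3/2}$ for independent episodes is due to \citet{shen} and \citet{xugaogu}. \citet{paczolay} obtain it without assuming bounded importance-weight variance. They also prove a matching lower bound in an oracle model that hides states and actions. Our lower bound allows full observation of the MDP trajectory.

\textbf{Borrowed techniques.} The critic is least-squares TD \citep{bradtke}, analyzed through the Dirichlet form as in \citet{ollivier}. The surrogate is a multi-step version of the performance difference identity of \citet{kakade}. Multi-step returns are a standard way to reduce critic bias \citep{gae}, and penalized importance-sampling surrogates appear in \citet{trpo} and \citet{pois}. Our shrinking regions resemble the trapping method of \citet{bubeck}. The smoothness proof follows the classical proof of Bernstein's inverse approximation theorem \citep{devore}, and the dyadic variance estimate is in the style of \citet{maxwell}. The lower bound builds on the chain constructions of \citet{carmon} and \citet{arjevani} and on antithetic multilevel differences \citep{giles}. A median also appears in the nonsmooth construction of \citet{kornowski}.

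\section{Problem Formulation and Preliminaries}

\subsection{Markov Decision Process}

Consider a Markov decision process (MDP) $(\mathcal S,\mathcal A,\mathsf P,r,\xi,\gamma)$ with general state and action spaces, rewards $r(s,a,s')\in[0,1]$, initial distribution $\xi$ and $\gamma\in(0,1)$. The policy $\pi_w$, $w\in\R^{d_1}$, has score $\psi_w=\nabla_w\log\pi_w$ and discounted value function $V_w$. The objective is
\[
J(w)=(1-\gamma)\E_{s\sim\xi}V_w(s)\in[0,1].
\]
Its gradient is the mean of the advantage times the score under the discounted visitation measure. This is the quantity bounded by \citet{xu2020}.

All samples come from one path of the kernel $\gamma\mathsf P+(1-\gamma)\xi$, which is the kernel used by their actor. At time $t$ the learner chooses $a_t$, observes $s'\sim\mathsf P(\cdot|s_t,a_t)$ and receives $r_t=r(s_t,a_t,s')$. Then $s_{t+1}=s'$ with probability $\gamma$, and otherwise $s_{t+1}\sim\xi$. We write $\E_{s,w}$ for expectation along this path under $\pi_w$ with $s_0=s$. If $h_w$ differs from $V_w$ by a constant, the Bellman equation becomes
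\begin{equation}\label{eq:poisson}
\E_{s,w}\big[r_0+h_w(s_1)\big]-h_w(s)=J(w)\qquad\text{for all }s.
\end{equation}
Our upper bounds use only \eqref{eq:poisson}, so they also apply to average-reward problems without resets.

\subsection{Actor-Critic Algorithms}

Each iteration of Algorithm~\ref{alg} extends the path by $N=nm$ steps under the current parameter $\bw$. We index these steps by $t=0,\dots,N-1$ and split them into windows $I_i=\{im,\dots,(i+1)m-1\}$ for $0\le i<n$. For a feature map $\phi:\mathcal S\to\R^{d_2}$ and a candidate parameter $w$, put
\[
\phi_t=\phi(s_t),\qquad
\omega_t(w)=\frac{\pi_w(a_t|s_t)}{\pi_{\bw}(a_t|s_t)},\qquad
\Lambda_i(w)=\prod_{t\in I_i}\omega_t(w),\qquad
S_i=\sum_{t\in I_i}\psi_{\bw}(s_t,a_t).
\]

\textbf{Critic's update:} The critic for $w$ solves the following linear system in $(c,\theta)\in\R\times\R^{d_2}$:
\begin{equation}\label{eq:lstd}
\frac1N\sum_{t<N}\omega_t(w)\binom{1}{\phi_t}\big(r_t-c+(\phi_{t+1}-\phi_t)^\top\theta\big)=0 .
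\end{equation}
Let $\hat\theta_w$ be the projection of $\theta$ onto the ball of radius $R$. If the system is singular, let $\hat\theta_w=0$.

\textbf{Actor's update:} With $\bar r=N^{-1}\sum_t r_t$, the $m$-step TD error is
\[
Y_i(w)=\sum_{t\in I_i}(r_t-\bar r)+(\phi_{(i+1)m}-\phi_{im})^\top\hat\theta_w .
\]
We estimate $\nabla J(\bw)$ and $J(w)-J(\bw)$, respectively, by
\[
v=\frac1N\sum_{i<n}S_iY_i(\bw),\qquad
U(w)=\frac1N\sum_{i<n}\big(\Lambda_i(w)-1\big)Y_i(w).
\]
Option I steps along $v$, and its only candidate is $\bw$. Option II maximizes a penalized version of $U$. Its candidates are the points within distance $\rho$ of $\bw$ in the lattice
\[
\mathcal L=w_0+\frac{\eta\rho}{8\sqrt{d_1}}\,\mathbb Z^{d_1}.
\]
The accuracy parameter $\eta\le1/2$ is a power of two. The other parameters are set in \eqref{eq:par}.

\begin{algorithm}[t]
\caption{Gradient AC (Option I) and trust-region AC (Option II)}
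\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $w_0,\eta,T,R$ and the parameters \eqref{eq:par}. Set the level $j=0$.
\FOR{$k=0,\dots,T-1$}
\STATE Set $\bw=w_k$ and extend the path by $N$ steps under $\pi_{\bw}$.
\STATE \textbf{Critic:} compute $\hat\theta_w$ from \eqref{eq:lstd} for each candidate $w$.
\STATE \textbf{Option I:} $w_{k+1}=w_k+v/(2\ell^6)$.
\STATE \textbf{Option II:} let $w_{k+1}$ maximize $U(w)-20(j+1)\ell\eta\norm{w-w_k}$ over $w\in\mathcal L$ with $\norm{w-w_k}\le2^{-j}\rho$.
\STATE \qquad If $2^{-j}=\eta$, stop and output $\hat w=w_{k+1}$.
\STATE \qquad If $j\ge1$ or $\norm{w_{k+1}-w_k}\le\rho/2$, increase $j$ by one.
\ENDFOR
\STATE \textbf{Output} (if not stopped): $\hat w$ drawn uniformly from $w_0,\dots,w_{T-1}$.
\end{algorithmic}
\end{algorithm}

\subsection{Technical Assumptions}\label{sec:ass}

\begin{assumption}[Policy]\label{a1}
For each $s$, the distributions $\pi_w(\cdot|s)$ have positive densities with respect to a common measure. Moreover, $\norm{\psi_w(s,a)}\le1$ and $\norm{\psi_w(s,a)-\psi_{w'}(s,a)}\le\norm{w-w'}$ for all $s,a,w,w'$.
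\end{assumption}

Up to a rescaling of $w$, these are the first two items of Assumption~1 in \citet{xu2020}.

\begin{assumption}[Approximation]\label{a2}
We have $\norm{\phi(s)}\le1$ for all $s$. There are $R\ge1$ and $\zeta\in[0,R^2]$ with the following property. For each $w$, some constant shift $h_w$ of $V_w$ and some $\theta_w$ with $\norm{\theta_w}\le R$ satisfy
\[
\sup_s|h_w(s)-\phi(s)^\top\theta_w|^2\le\zeta .
\]
\end{assumption}

The shift absorbs the part of $V_w$ that grows like $(1-\gamma)^{-1}$.

The supremum cannot be replaced by a mean under the visitation measure. To see this, let the initial state pay nothing and move with probability $1/W$ per step to an absorbing state. The absorbing state pays $(1+\cos(a-\varphi))/2$, where $\varphi\in\{0,\pi/2\}$ is unknown and $a$ is $w\in\R$ plus standard logistic noise. A constant approximates $V_w$ with mean-square error at most $(1-\gamma)W^3$, which vanishes as $\gamma\to1$. In that limit the two possible values of $J'(w)^2$ sum to a positive constant independent of $w$ and $W$. Yet with probability at least $1/2$, the first $W/2$ samples say nothing about $\varphi$, and $W$ is arbitrary.

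\begin{assumption}[Conditioning]\label{a3}
There are $\lambda\in(0,1]$ and an integer $n_0\ge1$ such that, for all $s$ and $w$,
\[
\frac1{n_0}\E_{s,w}\sum_{t<n_0}(\phi_{t+1}-\phi_t)(\phi_{t+1}-\phi_t)^\top\succeq\lambda I .
\]
\end{assumption}

This takes the place of the negative definiteness of the TD matrix in \citet{xu2020}. Suppose the path is uniformly ergodic with mixing time $\tau$, and its stationary TD matrix $A=\E[\phi_0(\phi_1-\phi_0)^\top]$ satisfies $\theta^\top A\theta\le-\lambda\norm\theta^2$. The stationary mean of each summand is then $-(A+A^\top)\succeq2\lambda I$, so the assumption holds with $n_0=\cO(\tau/\lambda)$. In general it only asks that the features keep moving. The rest of the state may mix arbitrarily slowly.

\section{Main Results}

In the upper bounds, $C$ denotes a constant bounded by a polynomial in $R$ and $1/\lambda$. The notation $\tO$ hides such constants and powers of $\log(2Dn_0/\epsilon)$, where $D=1$ for Option I and $D=d_1$ for Option II. We set
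\begin{equation}\label{eq:par}
\begin{gathered}
\ell=C_0\log\frac{2Dn_0}{\eta},\qquad
m=\Big\lceil1+\frac{\zeta}{\eta^2}\Big\rceil,\qquad
\rho=\frac1{\ell^2\sqrt m},\\
n=\text{the least power of two that is at least }\max\Big\{\frac{D\ell^5}{\eta^2},\frac{n_0\ell^3}{m}\Big\}.
\end{gathered}
\end{equation}
Here $C_0$ is a sufficiently large polynomial in $R$ and $1/\lambda$, and the constants $C$ do not depend on it. The algorithm is given valid values of $R,\lambda,n_0,\zeta$, but it does not use $\gamma$.

\subsection{Convergence Analysis of the Critic}

One batch evaluates all candidate policies, whatever state it starts from.

\begin{theorem}\label{thm:critic}
Under Assumptions~\ref{a1}--\ref{a3}, fix an iteration and condition on the past. With probability at least $1-4e^{-\ell}$, every candidate $w$ satisfies
\[
\|\hat\theta_w-\theta_w\|\le C\Big(\sqrt\zeta+\sqrt{D\ell/N}\Big).
\]
\end{theorem}

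The proof never compares the batch with a stationary distribution. It uses the fact that importance-weighted TD errors of the true value function are martingale differences.

\subsection{Convergence Analysis of Gradient AC}

The smoothness constant in Proposition~1 of \citet{xu2020} grows with both the horizon and the mixing time. We use the following bound instead.

\begin{proposition}\label{prop}
Under Assumptions~\ref{a1} and~\ref{a2}, $J$ is differentiable and $\norm{\nabla J}\le C$. For $0<\norm x\le1$,
\[
|J(w+x)-J(w)-\nabla J(w)^\top x|\le C\norm x^2\log^5(2/\norm x).
\]
\end{proposition}

\begin{theorem}\label{thm:grad}
Under Assumptions~\ref{a1}--\ref{a3}, Option I with $T=\eta^{-2}$ satisfies $\E\norm{\nabla J(\hat w)}^2\le C\ell^{12}\eta^2$. Hence for every $\epsilon\in(0,1)$, a choice $\eta=\widetilde\Theta(\sqrt\epsilon)$ gives $\E\norm{\nabla J(\hat w)}^2\le\epsilon$ with total sample complexity
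\[
\tO\Big(\frac1{\epsilon^2}\Big(1+\frac\zeta\epsilon\Big)+\frac{n_0}\epsilon\Big).
\]
\end{theorem}

\textbf{Comparison with existing results for AC:} For a target of the form $\epsilon+\zeta$, Theorem~\ref{thm:grad} recovers the rate $\epsilon^{-2}$ of \citet{xu2020} without the factor $(1-\gamma)^{-2}$ and without ergodicity. When ergodicity is used to verify Assumption~\ref{a3}, the mixing time enters polynomially only in the lower-order term. The theorem also continues to hold below the floor.

\subsection{Convergence Analysis of Trust-Region AC}

The next theorem is our main upper bound.

\begin{theorem}\label{thm:tr}
Under Assumptions~\ref{a1}--\ref{a3}, Option II with $T=\lceil1/(\eta\rho)\rceil+\log_2(1/\eta)+1$ satisfies $\E\norm{\nabla J(\hat w)}^2\le C\ell^6\eta^2$. Hence for every $\epsilon\in(0,1)$, a choice $\eta=\widetilde\Theta(\sqrt\epsilon)$ gives $\E\norm{\nabla J(\hat w)}^2\le\epsilon$ with total sample complexity
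\[
\tO\Big(\frac{d_1}{\epsilon^{3/2}}\Big(1+\frac\zeta\epsilon\Big)^{3/2}
+\frac{n_0}{\epsilon^{1/2}}\Big(1+\frac\zeta\epsilon\Big)^{1/2}\Big).
\]
\end{theorem}

\textbf{Comparison with existing results for PG:} For $\epsilon\ge\zeta$, Theorem~\ref{thm:tr} has the exponent of variance-reduced PG. It counts single transitions rather than episodes, and it has no factor of $(1-\gamma)^{-1}$. The gain is statistical only. Option II pays a factor $d_1$, and exhaustive search over its candidates takes time exponential in $d_1$.

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:low}
There are absolute constants $\epsilon_0,C>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $\zeta\in[0,1]$, and $\gamma\in(0,1)$ with $\gamma\ge\zeta/(\epsilon+\zeta)$. There is a family of MDPs, with a common policy class and feature map, that satisfies Assumptions~\ref{a1}--\ref{a3} with $R=\lambda=n_0=d_2=1$ and $d_1\le e^{C\sqrt{\log(1/\epsilon)}}$. Any algorithm that uses at most
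\[
\frac1{\epsilon^{3/2}}\Big(1+\frac\zeta\epsilon\Big)^{3/2}e^{-C\sqrt{\log(1/\epsilon)}}
\]
samples has $\E\norm{\nabla J(\hat w)}^2>\epsilon$ on some member of the family. The algorithm may know the family, randomize, and choose arbitrary actions.
\end{theorem}

\textbf{Comparison with the upper bounds:} On this family Theorem~\ref{thm:tr} matches Theorem~\ref{thm:low} up to $\epsilon^{o(1)}$, for every $\zeta$. So the usual floor marks a real transition. Above it, an approximate critic is as good as an exact one. Below it, the cost grows by the factor $(\zeta/\epsilon)^{3/2}$. For constant $\zeta$ the rate is $\epsilon^{-3}$, which the gradient actor also attains.

\section{Conclusion}

For a bounded, well-conditioned linear critic with uniform squared error $\zeta$, the horizon-free sample complexity of finding a stationary policy is $\epsilon^{-3/2}(1+\zeta/\epsilon)^{3/2}$, up to dimension and subpolynomial factors. We have not determined whether the factor $d_1$ is necessary, whether a polynomial-time actor attains this rate for all $\zeta$, or what the optimal dependence on $R$ and $\lambda$ is.

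\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Supporting Lemmas}

We use two classical inequalities.
\begin{itemize}
\item \emph{Azuma's inequality in Hilbert space} \citep[Theorem~3.5]{pinelis}. A sum of $k$ martingale differences, each of norm at most $b$, has norm greater than $b\sqrt{2kx}$ with probability at most $2e^{-x}$.
\item \emph{Markov's polynomial inequality} \citep[Chapter~4]{devore}. A real polynomial $p$ of degree at most $K$ satisfies $\max_{[-1,1]}|p'|\le K^2\max_{[-1,1]}|p|$.
\end{itemize}

Write $\sigma=\sqrt\zeta$. Then $|h_w|\le2R$ and $\sigma\le\eta\sqrt m$. For large $C_0$, the quantity $\ell$ exceeds each constant $C$ below, and $e^{\ell}$ exceeds each of the fixed polynomials in $\ell,D,n_0,R,1/\eta$ that occur. Also $\log N\le C\ell$.

There are at most $e^{D\ell}$ candidates in an iteration. Indeed, for Option II their lattice cells lie in a ball of radius $2\rho$, and comparing volumes gives at most $(70/\eta)^{d_1}$ of them.

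In this section $w=\bw+ue$ with $\norm e=1$ and $0\le u\le1$. Let $P$ be the state transition operator of the path under $\pi_{\bw}$, and let $\E_s=\E_{s,\bw}$ and $\psi_t=\psi_{\bw}(s_t,a_t)$. Put $\Sigma_i=\sum_{t\in I_i}(r_t-J(\bw))$. We omit the index $i$ when $i=0$.

\begin{lemma}\label{lem:ratio}
We have
\[
|\log\omega_t-ue^\top\psi_t|\le u^2/2,\qquad|\omega_t-1|\le2u,\qquad|\omega_t-1-ue^\top\psi_t|\le2u^2 .
\]
If $mu^2\le1$, then $\E_s(\Lambda-1)^2\le Cmu^2$ and $\E_s(\Lambda-1-ue^\top S)^2\le Cm^2u^4$.
\end{lemma}

\begin{proof}
Assumption~\ref{a1} gives the first bound and $|\log\omega_t|\le u$. The next two bounds follow from $|e^x-1-x|\le x^2$ on $[-1,1]$.

Both $\psi_t$ and $\omega_t-1$ have conditional mean zero. Hence $\Pi_t=\prod_{i<t}\omega_i$ satisfies $\E_s(\Pi_t-1)^2\le(1+4u^2)^t-1\le Cmu^2$ for $t\le m$. Finally,
\[
\Lambda-1-ue^\top S=\sum_{t<m}\big[(\Pi_t-1)(\omega_t-1)+(\omega_t-1-ue^\top\psi_t)\big]
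\]
is a sum of $m$ martingale differences, each with second moment at most $Cmu^4$.
\end{proof}

\begin{lemma}\label{lem:pd}
The function $\Delta=h_w-h_{\bw}$ satisfies $\sup|\Delta|\le C(u+\sigma)$. For every $s$,
\begin{equation}\label{eq:pd}
\E_s\big[(\Lambda-1)(\Sigma+h_w(s_m))\big]=m\big(J(w)-J(\bw)\big)+(I-P^m)\Delta(s).
\end{equation}
\end{lemma}

\begin{proof}
Summing \eqref{eq:poisson} over $m$ steps gives
\[
\E_{s,w}[\Sigma+h_w(s_m)]=m(J(w)-J(\bw))+h_w(s),\qquad
\E_s[\Sigma+h_w(s_m)]=h_{\bw}(s)+P^m\Delta(s).
\]
Their difference is \eqref{eq:pd}.

For windows of length one, \eqref{eq:pd} and Lemma~\ref{lem:ratio} give $|J(w)-J(\bw)+(I-P)\Delta|\le Cu$. Averaging along a long path makes the last term telescope, so $|J(w)-J(\bw)|\le Cu$. Therefore $|(I-P)\Delta|\le Cu$.

Let $\theta=\theta_w-\theta_{\bw}$ and $f=\phi^\top\theta$. Since $|f-\Delta|\le2\sigma$, we have $|(I-P)f|\le C(u+\sigma)$. With $f_t=f(s_t)$,
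\begin{equation}\label{eq:dir}
\sum_{t<k}(f_{t+1}-f_t)^2=2\sum_{t<k}f_t(f_t-f_{t+1})+f_k^2-f_0^2 .
\end{equation}
Take expectations, divide by $k$, and let $k\to\infty$ through multiples of $n_0$. Assumption~\ref{a3} yields $\lambda\norm\theta^2\le C\norm\theta(u+\sigma)$. Thus $\sup|\Delta|\le\norm\theta+2\sigma\le C(u+\sigma)$.
\end{proof}

\section{Proof of Proposition~\ref{prop}}

Fix $w$, a state $s$ and a unit vector $e$. For $k\ge1$ define the polynomial
\[
p_k(z)=\E_{s,w}\Big[\Big(\frac1k\sum_{t<k}r_t\Big)\prod_{t<k}\big(1+ze^\top\psi_w(s_t,a_t)\big)\Big].
\]
For real $|u|\le1$, the density $\pi_w(1+ue^\top\psi_w)$ defines a policy, and $p_k(u)$ is its expected average reward over $k$ steps. By Lemma~\ref{lem:ratio}, equation \eqref{eq:poisson} for the parameter $w+ue$ holds under this policy up to an error $Cu^2$. Summing it gives
\begin{equation}\label{eq:pk}
|p_k(u)-J(w+ue)|\le C(1/k+u^2).
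\end{equation}
For complex $z$, each factor in the product has conditional second absolute moment at most $1+|z|^2$. Hence $|p_k(z)|\le e^{k|z|^2/2}$.

Let $q_k(x)=(p_{2k}-p_k)(x/\sqrt k)$. Then $|q_k|\le C/k$ on $[-1,1]$, and $|q_k|\le2e^4$ on the circle $|x|=2$. By Cauchy's estimate, its $i$th Taylor coefficient is at most $2e^42^{-i}$ in modulus. The terms of degree above $K=\lceil2\log_2(2k)\rceil$ therefore contribute at most $C/k$ to each of $q_k,q_k',q_k''$ on $[-1,1]$. Apply Markov's polynomial inequality once and twice to the remaining terms, and rescale. This gives
\begin{equation}\label{eq:der}
|(p_{2k}-p_k)'(0)|\le\frac{C\log^2(2k)}{\sqrt k},\qquad
|(p_{2k}-p_k)''(u)|\le C\log^4(2k)\quad\text{for }|u|\le k^{-1/2}.
\end{equation}

From now on let $k$ be a power of two. We have $p_k'(0)=e^\top g_k$ for a vector $g_k$ independent of $e$, and $\norm{g_1}\le1$. By \eqref{eq:der}, $g_k$ converges to a vector $g$ with $\norm g\le C$ and $\norm{g_k-g}\le C\log^2(2k)/\sqrt k$. Since $p_1$ is affine, \eqref{eq:der} also gives $|p_k''(u)|\le C\log^5(2k)$ for $|u|\le k^{-1/2}$.

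Given $u\in(0,1]$, choose $k$ with $u^{-2}/2<k\le u^{-2}$. Use \eqref{eq:pk} at $u$ and at $0$, and expand $p_k$ to second order. We obtain
\[
|J(w+ue)-J(w)-ue^\top g|\le Cu^2\log^5(2/u).
\]
The bound is uniform in $e$. So $J$ is differentiable at $w$ with gradient $g$, and the proposition follows. \qed

\section{Proof of Theorem~\ref{thm:critic}}

Write \eqref{eq:lstd} as $\hat A_w\binom c\theta=\hat b_w$. At $w=\bw$,
\[
\hat A_{\bw}=\begin{pmatrix}1&(\phi_0-\phi_N)^\top/N\\ N^{-1}\sum_t\phi_t&M\end{pmatrix},
\qquad M=\frac1N\sum_{t<N}\phi_t(\phi_t-\phi_{t+1})^\top .
\]
The batch contains $\lfloor N/n_0\rfloor\ge\ell^3/2$ consecutive blocks of length $n_0$, which cover at least half of it. The average of $(\phi_{t+1}-\phi_t)(\phi_{t+1}-\phi_t)^\top$ over a block has Frobenius norm at most $4$ and conditional mean at least $\lambda I$. By Azuma's inequality, with probability at least $1-2e^{-\ell}$ the mean of these block averages is at least $(\lambda-16/\ell)I\succeq\lambda I/2$.

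On that event, \eqref{eq:dir} gives $\theta^\top M\theta\ge\lambda/8-1/(2N)\ge\lambda/16$ for all unit vectors $\theta$. So $\hat A_{\bw}$ with its upper right block set to zero has an inverse of norm at most $C$. For every candidate, $\hat A_w$ differs from this matrix by at most $2/N+C\rho\le C/\ell^2$. Hence $\|\hat A_w^{-1}\|\le C$.

Let $\delta_t^w=r_t-J(w)+h_w(s_{t+1})-h_w(s_t)$. By Assumption~\ref{a2},
\[
\norm{\hat b_w-\hat A_w\binom{J(w)}{\theta_w}}
\le\norm{\frac1N\sum_{t<N}\omega_t(w)\binom1{\phi_t}\delta_t^w}+C\sigma .
\]
By \eqref{eq:poisson}, the summands are martingale differences of norm at most $C$. Apply Azuma's inequality with $x=2D\ell$ and take a union bound. With probability at least $1-2e^{-\ell}$, the first term on the right is at most $C\sqrt{D\ell/N}$ for all candidates. Projection does not increase the distance to $\theta_w$, which completes the proof. \qed

\medskip
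\textbf{Consequences for the actor.} Each sum of consecutive terms $r_t-J(\bw)$ is within $4R$ of the corresponding sum of the martingale differences $\delta_t^{\bw}$. Thus $\Sigma_i/\sqrt m$ and $\norm{S_i}/\sqrt m$ have conditionally sub-Gaussian tails with constant $C$. Likewise, $|\bar r-J(\bw)|\le C\sqrt{\ell/N}$ with probability at least $1-2e^{-\ell}$. Write
\[
Y_i(w)=Z_i^\top y_w,\qquad
Z_i=\big(\Sigma_i,\ \sqrt m,\ \phi_{(i+1)m}-\phi_{im}\big),\qquad
y_w=\big(1,\ \sqrt m\,(J(\bw)-\bar r),\ \hat\theta_w\big).
\]
There is then an event $\mathcal E$ of probability at least $1-6e^{-\ell}$ on which all candidates satisfy
\begin{equation}\label{eq:good}
\norm{y_w}\le C,\qquad\sup_s|\phi(s)^\top\hat\theta_w-h_w(s)|\le C\eta\sqrt m .
\end{equation}
Let $\E_i$ denote expectation given the history up to $s_{im}$. Below we apply $\E_i$ and concentration bounds \emph{before} multiplying by $y_w$. This is why the actor and the critic can share a batch.

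\section{Proof of Theorem~\ref{thm:grad}}

\begin{lemma}\label{lem:v}
In each iteration, conditionally on the past, $\E\norm{v-\nabla J(\bw)}^2\le C\ell^8\eta^2$.
\end{lemma}

\begin{proof}
Let $g(s)=m^{-1}\E_s[S(\Sigma+h_{\bw}(s_m))]$, so that $\norm{g(s)}\le C$. Since $\E_i\|S_iZ_i^\top\|_F^2\le Cm^2$, orthogonality of martingale differences gives
\[
\E\Big\|\frac1N\sum_i\big(S_iZ_i^\top-\E_i[S_iZ_i^\top]\big)\Big\|_F^2\le\frac Cn\le C\eta^2 .
\]
We have $\E_iS_i=0$ and $\E_i\norm{S_i}\le\sqrt m$. So on $\mathcal E$, \eqref{eq:good} gives $\|m^{-1}\E_i[S_iZ_i^\top]\,y_{\bw}-g(s_{im})\|\le C\eta$. Off $\mathcal E$ we use $\norm v\le Cm$ and $m^2e^{-\ell}\le\eta^2$. Altogether,
\begin{equation}\label{eq:vg}
\E\Big\|v-\frac1n\sum_{i<n}g(s_{im})\Big\|^2\le C\eta^2 .
\end{equation}

It remains to bound $W_k=\sum_{i<k}(g(s_{im})-\nabla J(\bw))$ at $k=n$. Fix $k\le n$ and a unit vector $e$, and set $u=1/\sqrt{km}$ and $w=\bw+ue$. By Lemmas~\ref{lem:ratio} and~\ref{lem:pd} and the Cauchy--Schwarz inequality, the left side of \eqref{eq:pd} is within
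\[
Cm^{3/2}u^2+Cu\sqrt m\,(u+\sigma)
\]
of $mu\,e^\top g(s)$. By Proposition~\ref{prop}, $J(w)-J(\bw)$ is within $C\ell^5u^2$ of $ue^\top\nabla J(\bw)$. Dividing \eqref{eq:pd} by $mu$ therefore gives
\[
\Big|e^\top\big(g(s)-\nabla J(\bw)\big)-\frac{(I-P^m)\Delta(s)}{mu}\Big|\le C\Big(\frac{\ell^5}{\sqrt k}+\eta\Big).
\]
Sum over $k$ windows and take expectations. The terms with $\Delta$ telescope to at most $C/(mu)\le C\sqrt k$. As $e$ was arbitrary,
\[
\sup_s\norm{\E_sW_k}\le C(\ell^5\sqrt k+k\eta).
\]

Let $b_k=\sup_s(\E_s\norm{W_k}^2)^{1/2}$. Split $W_{2k}$ into two halves and center the second half given the history up to $s_{km}$. The centered half is orthogonal to the first, so
\[
b_{2k}\le\sqrt2\,b_k+C(\ell^5\sqrt k+k\eta).
\]
Iterating from $b_1\le C$ gives $b_n/n\le C(\ell^6/\sqrt n+\eta)\le C\ell^4\eta$. Combining this with \eqref{eq:vg} proves the lemma.
\end{proof}

Let $L=\ell^6$. Proposition~\ref{prop} implies, for all $w$ and $x$,
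\[
J(w+x)\ge J(w)+\nabla J(w)^\top x-L(\norm x^2+\eta^2).
\]
For $\norm x>1$ this follows from the bounds on $J$ and $\nabla J$. Substituting $x=v/(2L)$ yields
\[
J(w_{k+1})-J(w_k)\ge\frac1{4L}\big(\norm{\nabla J(w_k)}^2-\norm{v-\nabla J(w_k)}^2\big)-L\eta^2 .
\]
Sum over $k$, and use $J\in[0,1]$ and Lemma~\ref{lem:v}. Then
\[
\E\norm{\nabla J(\hat w)}^2\le4L/T+C\ell^8\eta^2+4L^2\eta^2\le C\ell^{12}\eta^2 .
\]
The number of samples is $TN\le2\eta^{-2}(m\ell^5\eta^{-2}+n_0\ell^3)$, as claimed. \qed

\section{Proof of Theorem~\ref{thm:tr}}

\begin{lemma}\label{lem:U}
In each iteration, with conditional probability at least $1-Cne^{-\ell}$, every candidate $w$ satisfies
\[
\big|U(w)-(J(w)-J(\bw))\big|\le\ell\eta\,\big(\norm{w-\bw}+\eta\rho\big).
\]
\end{lemma}

\begin{proof}
Let $u=\norm{w-\bw}\le\rho$ and $X_i=(\Lambda_i(w)-1)Z_i$. Then $U(w)=N^{-1}\sum_iX_i^\top y_w$.

\emph{Fluctuation.} Let $G_i$ be the event that $\norm{S_i}\le\ell\sqrt m$ and $|\Sigma_i|\le\ell\sqrt m$. It does not depend on $w$, and it fails with conditional probability at most $4e^{-2\ell}$. On $G_i$, Lemma~\ref{lem:ratio} gives $|\log\Lambda_i|\le2u\ell\sqrt m\le1$, and so $\norm{X_i}\le Cu\ell^2m$.

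Apply Azuma's inequality to $X_i1_{G_i}-\E_i[X_i1_{G_i}]$ with $x=2D\ell$. With probability at least $1-2e^{-\ell}$, for all candidates, the sum of these terms divided by $N$ has norm at most
\[
Cu\ell^2\sqrt{D\ell/n}\le Cu\eta .
\]
Since $\norm{Z_i}\le4m$ always, Lemma~\ref{lem:ratio} and the Cauchy--Schwarz inequality give
\[
m^{-1}\|\E_i[X_i1_{G_i^c}]\|\le Cu\sqrt m\,e^{-\ell}\le Cu\eta .
\]
If in addition $\mathcal E$ and all the $G_i$ hold, we conclude that
\begin{equation}\label{eq:u1}
\Big|U(w)-\frac1N\sum_i(\E_iX_i)^\top y_w\Big|\le Cu\eta .
\end{equation}

\emph{Critic bias.} We have $\E_i(\Lambda_i-1)=0$ and $\E_i|\Lambda_i-1|\le Cu\sqrt m$. By \eqref{eq:good} and \eqref{eq:pd},
\begin{equation}\label{eq:u2}
\big|(\E_iX_i)^\top y_w-m(J(w)-J(\bw))-(I-P^m)\Delta(s_{im})\big|\le Cmu\eta .
\end{equation}

\emph{State distribution.} The remaining terms satisfy
\[
\sum_{i<n}(I-P^m)\Delta(s_{im})=\Delta(s_0)-\Delta(s_N)+\sum_{i<n}\big(\Delta(s_{(i+1)m})-P^m\Delta(s_{im})\big).
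\]
By Lemma~\ref{lem:pd}, the last sum consists of martingale differences bounded by $C(u+\sigma)$. So with probability at least $1-2e^{-\ell}$, for all candidates,
\begin{equation}\label{eq:u3}
\frac1N\Big|\sum_{i<n}(I-P^m)\Delta(s_{im})\Big|
\le\frac{C(u+\sigma)}m\sqrt{\frac{D\ell}n}
\le\frac{C\eta(u+\sigma)}{\ell^2m}
\le C\eta(u+\eta\rho).
\end{equation}
The last step uses $\sigma\le\eta\sqrt m$. Combining \eqref{eq:u1}--\eqref{eq:u3} with $\ell\ge C$ proves the lemma.
\end{proof}

With probability at least $1-CTne^{-\ell}\ge1-\eta^2$, the conclusion of Lemma~\ref{lem:U} holds in every iteration. We work on this event. Put
\[
a=\ell\eta,\qquad a_j=20(j+1)a,\qquad\rho_j=2^{-j}\rho\ge\eta\rho .
\]
Consider an iteration at level $j$, with step length $u=\norm{w_{k+1}-w_k}$. The error of $U$ is at most $2a\rho_j$ throughout its search set. Since $U(w_k)=0$, optimality of $w_{k+1}$ gives
\begin{equation}\label{eq:gain}
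J(w_{k+1})-J(w_k)\ge a_ju-2a\rho_j .
\end{equation}
Call the step \emph{short} if $u\le\rho_j/2$. In that case every $w\in\mathcal L$ within $\rho_j/2$ of $w_{k+1}$ belongs to the search set. For such $w$, optimality and the triangle inequality give
\begin{equation}\label{eq:loc}
J(w)-J(w_{k+1})\le a_j\norm{w-w_{k+1}}+4a\rho_j .
\end{equation}

By \eqref{eq:gain}, a step at level $0$ that is not short increases $J$ by at least $8a\rho$. So there are at most $1/(\eta\rho)$ such steps before the first short one.

Every step after a short step is also short. Indeed, let $u'\le\rho_{j+1}=\rho_j/2$ be its length. Apply \eqref{eq:gain} at level $j+1$ and \eqref{eq:loc} at level $j$ to get
\[
a_{j+1}u'-a\rho_j\le a_ju'+4a\rho_j .
\]
Hence $u'\le\rho_j/4=\rho_{j+1}/2$.

The algorithm therefore stops within $T$ iterations, and its output satisfies \eqref{eq:loc} with $\rho_j=\eta\rho$ and $a_j\le C\ell^2\eta$. Suppose $g=\nabla J(\hat w)\ne0$. Choose $w\in\mathcal L$ within $\eta\rho/16$ of $\hat w+\eta\rho\,g/(4\norm g)$. Proposition~\ref{prop} and \eqref{eq:loc} give
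\[
\tfrac3{16}\eta\rho\norm g-C(\eta\rho)^2\ell^5\le J(w)-J(\hat w)\le C\ell^2\eta\cdot\eta\rho .
\]
As $\rho\le\ell^{-2}$, it follows that $\norm g\le C\ell^3\eta$. On the failure event $\norm g\le C$. Thus $\E\norm{\nabla J(\hat w)}^2\le C\ell^6\eta^2$.

Finally, the number of samples is at most
\[
TN=\tO\Big(\frac{\sqrt m}\eta\Big(\frac{d_1m}{\eta^2}+n_0\Big)\Big),
\]
which is the stated bound. \qed

\section{Proof of Theorem~\ref{thm:low}}

All constants in this section are absolute, and the symbols $k,m,n,N$ are defined afresh. We first build a bounded smooth function whose stationary points are protected by a long sequence of hidden phases. We then realize it approximately as the return of an MDP. Finally we bound the rate at which the phases can be learned.

\subsection{The hard function}

Let $k$ be odd. For $c\in\R^k$, let $\mathsf M(c)=\E\,\mathrm{median}(c+\upsilon)$, where the coordinates of $\upsilon$ are independent with a fixed smooth density supported in $[-0.1,0.1]$. For a phase vector $\varphi\in[0,2\pi)^k$, define
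\[
x_\varphi(y)=\mathsf M\big(\cos(y_1-\varphi_1),\dots,\cos(y_k-\varphi_k)\big).
\]

\begin{lemma}\label{lem:key}
We have $|x_\varphi|\le1.1$, $\norm{\nabla x_\varphi}\le1$ and $\|\nabla^2x_\varphi\|\le C$. If $|x_\varphi(y)|\le0.5$, then $\norm{\nabla x_\varphi(y)}\ge0.6/\sqrt k$. For fixed $y$ and uniform $\varphi$,
\[
\Pr(|x_\varphi(y)|>0.2)\le p:=2e^{-k/500}.
\]
\end{lemma}

\begin{proof}
The function $\mathsf M$ is within $0.1$ of the median. Its derivative $\partial_i\mathsf M(c)$ is the probability that coordinate $i$ is the median of $c+\upsilon$. These derivatives are nonnegative, sum to one, and vanish unless $|c_i-\mathrm{median}(c)|\le0.2$. Differentiating the density gives $\sum_i|\partial_j\partial_i\mathsf M|\le C$ for each $j$. The three upper bounds follow.

If $|x_\varphi(y)|\le0.5$, each coordinate with a nonzero derivative has a cosine of modulus at most $0.8$. Its sine has modulus at least $0.6$, which gives the gradient bound.

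Finally, $|x_\varphi(y)|>0.2$ requires at least half of the cosines to exceed $0.1$, or at least half to lie below $-0.1$. Each cosine does so with probability $\arccos(0.1)/\pi<0.4682$. Hoeffding's inequality gives the last claim.
\end{proof}

Take a complete $b$-ary tree of height $K\ge1$, with $b\ge2$ and leaves at height $0$. Let $A_i=(21b)^i$ and $d=k(bK+1)$. Divide $y\in\R^d$ into blocks of length $k$: one for the root, and one for each pair $(i,j)$ with $0\le i<K$ and $1\le j\le b$. A node of height $i$ that is the $j$th child of its parent reads block $(i,j)$. Every node $v$ has its own phase vector $\varphi_v$. If $v$ has height $i$, set
\[
x_v(y)=x_{\varphi_v}\big((\text{the block read by }v)/\sqrt{A_i}\big).
\]
We say that $y$ \emph{hits} $v$ if $|x_v(y)|>0.2$.

Fix two smooth functions on $\R$:
\begin{itemize}
\item $\Gamma$ is odd and nondecreasing, with $|\Gamma|\le1$, $\Gamma=0$ on $[-0.2,0.2]$, and $\Gamma'\ge1$ on $[0.3,0.5]$;
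\item $\chi$ takes values in $[0,1]$, with $\chi=0$ on $[-0.3,0.3]$, $\chi=1$ outside $(-0.5,0.5)$, and $|\chi'|\le10$.
\end{itemize}
For a leaf, let $F_v=x_v$. For a node $v$ of height $i\ge1$ with children $v_1,\dots,v_b$, write $A=A_{i-1}$ and $\chi_j=\chi(x_{v_j})$, and let
\begin{equation}\label{eq:F}
F_v=41A\sum_{j=1}^b\Gamma(x_{v_j})
+\Big[\sum_{j=1}^b\chi_1\cdots\chi_{j-1}(1-\chi_j)F_{v_j}+\chi_1\cdots\chi_b\,Ax_v\Big].
\end{equation}
Let $F$ be the function at the root. Number the nodes $1,\dots,M$ in postorder, so that the root is $M\le2b^K$. Let $F^{[i]}$ be obtained from $F$ by replacing $x_v$ with $0$ for all $v>i$.

\begin{lemma}\label{lem:F}
For every choice of phases the following hold.
\begin{enumerate}
\item[(a)] $|F|\le2A_K$ and $\|\nabla^2F\|\le L_F:=CKb^4$.
\item[(b)] If $y$ does not hit the root, then $\norm{\nabla F(y)}\ge g_0:=0.6/\sqrt{21bk}$.
\item[(c)] If $y$ hits no node $v\ge i$, then $F(y)=F^{[i]}(y)$. If $i$ is a leaf that $y$ does not hit, then $|F^{[i]}(y)-F^{[i-1]}(y)|\le0.2$.
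\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bracket in \eqref{eq:F} is a convex combination of $F_{v_1},\dots,F_{v_b},Ax_v$. By induction, $|F_v|\le(41b+2)A\le2A_i$. The gradients of its weights have total norm at most $Cb^2/\sqrt A$, and their Hessians have total norm at most $Cb^3/A$. So the suprema $G_i$ and $L_i$ of the gradient and Hessian norms at height $i$ satisfy
\[
G_i\le G_{i-1}+Cb^2\sqrt A,\qquad L_i\le L_{i-1}+Cb^2G_{i-1}/\sqrt A+Cb^3 .
\]
Hence $G_i\le Cb^2\sqrt{A_i}$ and $L_K\le CKb^4$.

(b) Let $c_0=1$ and $c_i=A_{i-1}$ for $i\ge1$. Then $0.6\,c_i/\sqrt{kA_i}\ge g_0$. Note that $\partial F_v/\partial x_v\ge0$ always. We claim that at every $y$, each node $v$ of height $i$ satisfies one of the following:
\begin{enumerate}
\item[(i)] the gradient of $F_v$ in the blocks of height below $i$ has norm at least $g_0$;
\item[(ii)] $\partial F_v/\partial x_v=c_i$.
\end{enumerate}
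Leaves satisfy (ii). For an internal node, $F_v$ depends on block $(i-1,j)$ only through $x_{v_j}$.

Suppose first that $0.3\le|x_{v_j}|\le0.5$ for some $j$. The bracket is affine in $\chi_j\in[0,1]$ and bounded by $2A$, so its slope in $\chi_j$ has modulus at most $4A$. Thus $\partial F_v/\partial x_{v_j}\ge41A-40A=A$, and Lemma~\ref{lem:key} gives (i).

Otherwise every $\chi_j$ is locally constant and equal to $0$ or $1$. If all equal $1$, then (ii) holds. If not, the bracket locally equals $F_{v_j}$ for a child with $|x_{v_j}|<0.3$. If this child satisfies (i), so does $v$. If it satisfies (ii), then $\partial F_v/\partial x_{v_j}\ge c_{i-1}$, and Lemma~\ref{lem:key} again gives (i) for $v$.

This proves the claim. Applying it at the root, with Lemma~\ref{lem:key} in case (ii), proves (b).

(c) Expand the recursion. The variable $x_v$ enters through $\Gamma(x_v)$ and $\chi(x_v)$, which vanish unless $y$ hits $v$, and through one linear term. For $v>1$, the coefficient of that term contains the factor $\chi(x_{v-1})$. Indeed, if $v$ is internal, then $v-1$ is its last child. If $v$ is a leaf, then $v-1$ is the left sibling of $v$ or of one of its ancestors. For a leaf the coefficient lies in $[0,1]$. Both statements follow.
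\end{proof}

\subsection{Realization as an MDP}

Let $n=\max\{1,\lfloor\zeta/\epsilon\rfloor\}$ and $Q=1+3\lfloor\log_2n\rfloor$. Let $f:\R^d\to\R$ be smooth, with $|f|\le1/(4Q)$ and $\|\nabla^2f\|\le L$.

The policy $\pi_w$ plays $a=w+\sqrt d\,Z$, where $Z$ has independent standard logistic coordinates. Its score has coordinates $d^{-1/2}\tanh((a_i-w_i)/(2\sqrt d))$, so Assumption~\ref{a1} holds with $d_1=d$.

Consider a list of actions $a_1,\dots,a_t$. For each power of two $m$ with $2m\le\min\{t,n\}$, let $a_m'$ be the mean of the last $m$ actions and $a_m''$ the mean of the $m$ actions before them. Define
\[
\Psi(a_1,\dots,a_t)=f(a_t)+\sum_m1\Big\{\norm{a_m'-a_m''}\le\frac\kappa{\sqrt m}\Big\}
\Big[f\Big(\frac{a_m'+a_m''}2\Big)-\frac{f(a_m')+f(a_m'')}2\Big],
\]
where $\kappa=Cd\log(2dn)$. Then $|\Psi|\le1/4$, and the term with index $m$ has modulus at most $L\kappa^2/(8m)$.

A state consists of a list of actions, a reward bit and a sign. On action $a$, the kernel $\mathsf P$ does the following.
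\begin{enumerate}
\item It appends $a$ to the list and draws a new bit with mean $1/2+\Psi(\text{list})$. This bit is the reward.
\item It draws a fresh fair sign.
\item It keeps the list with probability $(1-1/n)/\gamma$ and empties it otherwise.
\end{enumerate}
The last probability is at most one by the hypothesis on $\gamma$. Under $\xi$ the list is empty, the bit is zero and the sign is fair. Along the sample path, the list therefore survives each step with probability $1-1/n$. The feature $\phi$ is the sign, so Assumption~\ref{a3} holds with $\lambda=n_0=1$.

\begin{lemma}\label{lem:mdp}
For all $w$,
\[
\sup V_w-\inf V_w\le L\kappa^2\log_2n,\qquad\norm{\nabla J(w)-\nabla f(w)}\le CLd/\sqrt n .
\]
\end{lemma}

\begin{proof}
Let $\Psi_t(s,w)$ be the mean of $\Psi$ after $t$ independent actions from $\pi_w$ are appended to the list in $s$. The function
\[
h(s)=\sum_{t\ge1}(1-1/n)^{t-1}\Psi_t(s,w)
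\]
solves \eqref{eq:poisson} with the constant $1/2+h(\emptyset)/n$ on the right. Hence $h-V_w$ equals $\gamma$ times its own one-step mean under $\mathsf P$ and $\pi_w$, plus a constant. Being bounded, it is constant. It follows that $J(w)=1/2+h(\emptyset)/n$.

The contribution of index $m$ to $\Psi_t(s,w)$ does not depend on $s$ once $t\ge2m$. It therefore adds at most $2m\cdot2L\kappa^2/(8m)$ to the oscillation of $h$. There are at most $\log_2n$ indices, which proves the first bound.

Now start from the empty list. Without the indicators, the mean of $\Psi$ telescopes to $\E f(w+\sqrt d\,\bar Z)$. Here $\bar Z$ is the average of $m_t$ copies of $Z$, and $m_t$ is the largest power of two not exceeding $\min\{t,n\}$. The gradient of this mean is within $2Ld/\sqrt{m_t}$ of $\nabla f(w)$.

The indicators are functions of the noise alone. A standard logistic variable has moment generating function $\pi x/\sin(\pi x)\le e^{Cx^2}$ for $|x|\le1/2$. So each coordinate of $\sqrt{m/d}\,(a_m'-a_m'')$ exceeds $z$ in modulus with probability at most $Ce^{-z/2}$. By the choice of $\kappa$, each indicator vanishes with probability at most $1/n$.

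The gradient in $w$ of the bracket with index $m$ has norm at most $L\norm{a_m'-a_m''}/2$. By the Cauchy--Schwarz inequality, its indicator changes the expected gradient by at most $CLd/\sqrt{mn}$. Summing over $m$ gives
\[
\norm{\nabla_w\Psi_t(\emptyset,w)-\nabla f(w)}\le CLd/\sqrt{\min\{t,n\}} .
\]
The second bound follows because $\sum_{t\ge1}n^{-1}(1-1/n)^{t-1}\min\{t,n\}^{-1/2}\le3/\sqrt n$.
\end{proof}

\textbf{Choice of parameters.} Let
\[
X=\sqrt{n/\epsilon}\in[\epsilon^{-1/2},\epsilon^{-1}],\qquad
b=\big\lceil e^{\sqrt{\log(1/\epsilon)}}\big\rceil,\qquad
\alpha=b^{C_1}/X,
\]
where $C_1$ is a large constant. Let $k$ be the least odd integer above $5000\log(1/\epsilon)$, so that $p\le2\epsilon^{10}$. Let $K$ be the largest integer with $2\alpha A_K\le1/(4Q)$. For small $\epsilon$ we have $1\le K\le\sqrt{\log(1/\epsilon)}$. Consequently $d$, $L_F$, $1/g_0$, $Q$, $\kappa$ and $21^K$ are all at most $b^C$, with $C$ independent of $C_1$. Set
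\[
f(w)=\alpha F(w/\beta),\qquad\beta=\frac{\alpha g_0}{4\sqrt\epsilon},\qquad
L=\frac{\alpha L_F}{\beta^2}=\frac{16L_F}{g_0^2b^{C_1}}\sqrt{n\epsilon}.
\]
For $C_1$ large enough, Lemma~\ref{lem:mdp} gives $\norm{\nabla J-\nabla f}\le\sqrt\epsilon$. It also shows that $V_w$ is constant if $n=1$, and has oscillation at most $\sqrt{n\epsilon}\le\sqrt\zeta$ if $n\ge2$. Thus Assumption~\ref{a2} holds with $\theta_w=0$. By Lemma~\ref{lem:F}(b),
\begin{equation}\label{eq:big}
\norm{\nabla J(w)}\ge3\sqrt\epsilon\qquad\text{whenever $w/\beta$ does not hit the root.}
\end{equation}

\subsection{The information bound}

Draw all phases independently and uniformly. Only the reward bits carry information about them. The bit in each round has mean
\[
\frac12+\alpha\sum_{j\le Q}c_jF(y_j),\qquad|c_j|\le1,
\]
where the coefficients and the \emph{query points} $y_j$ are determined by the current list. Let $n_1=\lfloor1/(8\alpha^2Q^2)\rfloor$, and consider an algorithm that uses $N\le b^Kn_1/4$ samples. We treat $\hat w/\beta$ as the only query point in every round after the $N$th.

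Define an auxiliary experiment with a pointer $i$, initially $1$. In each round, increase $i$ as long as $i\le M$ and some current query point hits node $i$. Then draw the bit with $F^{[i]}$ in place of $F$, clipping its mean to $[1/4,3/4]$. Here $F^{[M+1]}=F$.

\emph{Coupling with the true experiment.} Given the auxiliary history, the phases of the nodes after the pointer are still independent and uniform. Call a round \emph{bad} if, after the pointer has moved, one of its query points hits a later node. By Lemma~\ref{lem:key}, one of the first $N+1$ rounds is bad with probability at most $(N+1)QMp\le1/6$. Until a bad round occurs, Lemma~\ref{lem:F}(c) lets us couple the two experiments so that they agree.

\emph{Time spent at a leaf.} Condition on the history at the moment the pointer arrives at a leaf $i$. Its phase vector is then uniform. Consider the next $n_1$ rounds, including the current one, under two rules for drawing the clipped bits.
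\begin{enumerate}
\item Use $F^{[i-1]}$ throughout.
\item Use $F^{[i]}$ before the first round in which $i$ is hit, and $F^{[i-1]}$ from that round on.
\end{enumerate}
Under the first rule the queries are independent of $\varphi_i$, so a hit has probability at most $n_1Qp\le1/8$. The second rule agrees with the auxiliary experiment up to the first hit.

By Lemma~\ref{lem:F}(c), the means under the two rules differ by at most $0.2\alpha Q$. Each round therefore contributes at most $(16/3)(0.2\alpha Q)^2\le\alpha^2Q^2/4$ to the Kullback--Leibler divergence between the joint laws of $\varphi_i$ and the transcript. The total is at most $1/32$. By Pinsker's inequality, the total variation distance is at most $1/8$.

Call a leaf \emph{fast} if the pointer reaches it and leaves before $n_1$ bits have been drawn there. We have shown that each leaf is fast with probability at most $1/4$.

\emph{Conclusion.} By Markov's inequality, with probability at least $2/3$ fewer than $3b^K/4$ leaves are fast. Passing all the leaves then takes more than $b^Kn_1/4\ge N$ bits. So the pointer is still at most $M$ after it moves in round $N+1$. If no bad round has occurred, $\hat w/\beta$ does not hit the root.

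By \eqref{eq:big}, the true experiment therefore has $\norm{\nabla J(\hat w)}^2\ge9\epsilon$ with probability at least $2/3-1/6=1/2$. Hence $\E\norm{\nabla J(\hat w)}^2>\epsilon$ for some fixed choice of phases.

Finally, maximality of $K$ gives $b^K\ge(168\,bQ\alpha\,21^K)^{-1}\ge Xb^{-C}$, and also $n_1\ge X^2b^{-C}$. Since $n\ge(1+\zeta/\epsilon)/3$,
\[
\frac{b^Kn_1}4\ge X^3b^{-C}\ge\frac1{\epsilon^{3/2}}\Big(1+\frac\zeta\epsilon\Big)^{3/2}e^{-C\sqrt{\log(1/\epsilon)}},
\]
after enlarging $C$. This proves the theorem. \qed

\end{document}
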